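\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}

\title{Competitive Privacy with Finite, Noisy and Unverifiable Data: No Public Conversation Sustains Exchange in Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that estimate the state of an interconnected system gain from each other's measurements and lose privacy by disclosing their own. Repetition is known to sustain data exchange when new data keep arriving and past sharing is observed. This paper asks whether agents who are free to lie can trade the data they already hold, without a mediator or payments. Correlation lets them audit each other, and an open-ended conversation has no last round from which to unravel. The answer is nevertheless negative. We consider any number of agents on a public channel, with fidelity measured by mean-squared error and leakage by the mutual information available to the other agents together. If the measurements take finitely many values and satisfy full-support and nondegeneracy conditions, then every Nash equilibrium is completely uninformative. Moreover, in every protocol some agent can gain, by an undetectable deviation, a fixed fraction of the information exchanged. The conditions hold for the two-agent Gaussian model of competitive privacy with any finite interval quantizers; unquantized measurements are not covered. For $n$ quantized samples the fraction is at least $\exp(-e^{O(n)})$. It is at most $e^{-\Omega(n)}$ when fidelity has enough weight and every reading leaves something to learn.
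\end{abstract}

\section{Introduction}

Each operator of an interconnected power system measures one part of the grid, and would estimate its own state better if it had its neighbors' measurements. Those measurements also reveal the neighbors' states, which the neighbors prefer to hide. Sankar et al.\ \cite{sktp} named this conflict \emph{competitive privacy} and computed the tradeoff between distortion and leakage for two agents with Gaussian data. The tradeoff describes what cooperating agents can achieve. It leaves open whether selfish agents will share anything.

Belmega, Sankar and Poor \cite{bsp} took up this question. They showed that selfish agents share nothing over a known number of stages, and that trigger strategies sustain exchange when the interaction continues indefinitely. Their positive result draws on three resources: the horizon is open, every stage brings new data, and past sharing is perfectly observed. They point to the last of these as a limitation. Often only the first is available. Two operators may hold their records of a single disturbance and be free to talk for as long as they like, while neither can check a reported value against the truth. Can they trade these records?

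There are two good reasons to expect that they can. The first is that information can be released in installments, so that nobody has to go last. Rosenberg, Solan and Vieille \cite{rsv} show that patient players can exchange almost all of a finite stock of information through an open-ended process, although in their model a player does not care what the other learns. Gradual exchange also works for privacy-conscious agents and for rivals when disclosures are verifiable \cite{dg,bp}. The second reason is that correlation can replace verification: a report can be scored against the other agent's data so that lying lowers the expected score \cite{cm,mrz}. Together these ideas suggest a protocol. The agents release their data slowly, score each installment, and break off with a probability that depends on the score.

The objective of this paper is to decide whether this protocol, or any other, can be an equilibrium. We let any number of agents talk on a public channel for infinitely many rounds, with simultaneous messages and a public coin. The measurements are finite-valued and \emph{regular}: every combination of readings is possible, no disclosure is free of leakage, and no state can be recovered exactly. The correlation is otherwise arbitrary, and the weight on privacy may be arbitrarily small. Our main result is that in every protocol some agent can gain a fixed fraction of the information exchanged by deviating undetectably. Hence every Nash equilibrium reveals nothing. The result applies to the model of \cite{sktp,bsp} whenever the sensors have finitely many output levels, for all parameters and all block lengths. In that setting an open horizon alone does not enable data exchange.

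Earlier impossibility results rely on a deadline, on independence, or on exact outputs. A deadline permits backward induction \cite{bsp,ht}. With independent data, an agent can run the protocol on a fictitious copy of its data without affecting the other side; arguments of this kind apply to Cournot competitors \cite{gp} and to private information retrieval \cite{kuw}. Correlation defeats them, since fictitious data fail audits. The closest result is that of Kol and Naor \cite{kn}. They show that two competitive parties with inputs from a finite domain cannot reconstruct a secret or evaluate a function in equilibrium, even with unboundedly many rounds. Their theorem allows priors without full support, but concerns protocols that must deliver an exact output. It does not address partial, statistical disclosure, which may go on forever without ruling out any input. Infinite conversations have been characterized through martingales of beliefs \cite{ah,amitai}. We use that description, but it does not by itself say whether an informative equilibrium exists.

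The main new tool is a \emph{decoy deviation}. The deviator occasionally abandons its data and steers the conversation toward transcripts that would otherwise be revealing. This is profitable unless a substantial part of the trade is postponed until the public belief has moved in a prescribed direction. Beliefs lie in a compact set, so the trade cannot always be postponed.

The paper is organized as follows. Section~\ref{sec:model} presents the model. Section~\ref{sec:main} states the impossibility theorem and the two deviations behind it. Section~\ref{sec:approx} studies how closely equilibrium can be approached by two agents with $n$ quantized Gaussian samples. Section~\ref{sec:end} concludes and lists the cases left open. Proofs are in the appendices.

\section{System Model}\label{sec:model}

There are $N\ge2$ agents. Agent $j$ wishes to estimate a state $X_j\in\mathbb{R}^n$ of finite second moment, and holds a measurement $Y_j$ in a finite set $\Y_j$. The joint law of all states and measurements, called the \emph{source}, is common knowledge. We write $Y=(Y_1,\dots,Y_N)\in\Y$, and $Y_{-j}$ for the measurements of the agents other than $j$. Let $P(y)=\Pr(Y=y)$, and let $\nu^j_y$ be the law of $X_j$ given $Y=y$. Logarithms are natural and $|\cdot|$ is the Euclidean norm.

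\begin{definition}\label{def:reg}
A source is regular if
\begin{enumerate}
\item $P(y)>0$ for every $y\in\Y$;
\item for every $j$ and $y_{-j}$, the laws $\nu^j_{(a,y_{-j})}$, $a\in\Y_j$, are linearly independent;
\item $D_{\min,j}:=\frac1n\E|X_j-\E[X_j|Y]|^2>0$ for every $j$.
\end{enumerate}
\end{definition}

The second condition says that whatever the others learn about $Y_j$ tells them something about $X_j$.

The main example is the two-agent model of \cite{sktp,bsp} with digital sensors. For $k=1,\dots,n$, let
\begin{equation}\label{eq:gauss}
\begin{aligned}
\tilde Y_{1,k}&=X_{1,k}+\alpha_1X_{2,k}+Z_{1,k},\\
\tilde Y_{2,k}&=\alpha_2X_{1,k}+X_{2,k}+Z_{2,k},
\end{aligned}
\end{equation}
where $\alpha_j>0$, $X_{j,k}\sim\mathcal N(0,1)$, $Z_{j,k}\sim\mathcal N(0,\sigma_j^2)$ with $\sigma_j>0$, and all states and noises are independent. The sensor of agent $j$ partitions $\mathbb R$ into finitely many intervals of positive length, at least two. The agent sees only the index $Y_{j,k}$ of the interval containing $\tilde Y_{j,k}$. We call this the \emph{quantized Gaussian model}.

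\begin{proposition}\label{prop:gauss}
The quantized Gaussian model is regular for all parameters, all quantizers and all $n$.
\end{proposition}

The proof is in Appendix~\ref{app:gauss}. We now describe how the agents communicate.

\begin{definition}
In each round $t=1,2,\dots$, all agents simultaneously broadcast a finite string, possibly empty. A strategy $\sigma_j$ gives the probability $\sigma_j(m|a,h)$ that agent $j$ sends $m$ when $Y_j=a$ and the public history is $h$. A nonstrategic public coin may also broadcast a string, whose law depends only on $h$. A profile $\sigma$ consists of the strategies and the rule of the coin. The infinite transcript is denoted by $\Pi$.
\end{definition}

As usual, a strategy with private memory can be replaced by one of this form without changing the law of $(Y,\Pi)$. A profile determines the distortions and leakages
\begin{equation*}
D_j=\tfrac1n\E\big|X_j-\E[X_j|Y_j,\Pi]\big|^2,\quad
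L_j=\tfrac1nI(X_j;Y_{-j},\Pi).
\end{equation*}
For two agents these are the quantities of \cite{sktp,bsp}. For more agents, $L_j$ is the leakage to all the others together. Let $\overline D_j$ and $L_{\min,j}$ be their values when nothing is said. Following \cite{bsp}, the payoff of agent $j$ is
\begin{equation}\label{eq:payoff}
u_j(\sigma)=-L_j+\frac{q_j}{2}\log\frac{\overline D_j}{D_j},
\end{equation}
where $q_j>0$ is its weight on fidelity.

The \emph{regret} of a profile is
\[
\Reg(\sigma)=\max_j\sup_{\sigma_j'}\big[u_j(\sigma_j',\sigma_{-j})-u_j(\sigma)\big],
\]
so Nash equilibria are the profiles of zero regret. A deviation is \emph{undetectable} if every finite history that it can produce has positive probability under $\sigma$. We measure the information exchanged by
\[
J(\sigma)=\sum_j\big[(\overline D_j-D_j)+(L_j-L_{\min,j})\big]\ge0 .
\]

\section{Conversations of Unlimited Length}\label{sec:main}

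\begin{theorem}\label{thm:main}
For every regular source and all weights $q_1,\dots,q_N$, there is $\varepsilon>0$ such that every profile satisfies
\begin{equation}\label{eq:main}
\Reg(\sigma)\ge\varepsilon\,J(\sigma).
\end{equation}
In every Nash equilibrium, $\Pi$ is independent of all states and measurements. Both statements hold even if only undetectable deviations are allowed.
\end{theorem}

\begin{corollary}
In the quantized Gaussian model, for all parameters and all $n$, every Nash equilibrium gives each agent the maximum distortion $\overline D_j$ and the minimum leakage $L_{\min,j}$.
\end{corollary}

The constant $\varepsilon$ does not depend on the protocol or on its length. Thus neither smaller installments nor a more modest exchange can make the incentive to cheat negligible relative to what is exchanged. The theorem holds even when the $q_j$ are so large that all agents would gain greatly from full disclosure.

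\begin{remark}
Since the deviations are undetectable, the conclusion is unaffected by rules on who may speak when, by a random deadline, or by penalties for visible violations. It also holds if the other agents keep using the posterior computed from $\sigma$, and the deviator's privacy is their logarithmic loss. A mismatched posterior only increases that loss, and hence the gain from deviating.
\end{remark}

The rest of this section sets up the proof, which is completed in Appendix~\ref{app:main}.

\subsection{Payoffs as functions of public beliefs}

It is convenient to move the correlation from the prior into the payoffs. Let $\mathcal B$ be the compact set of tuples $p=(p^1,\dots,p^N)$, where $p^j$ is a distribution on $\Y_j$. Put $p^{-j}(y_{-j})=\prod_{i\ne j}p^i(y_i)$. Given $p_0\in\mathcal B$ and a profile $\sigma$, let $Q$ be the law of $(Y,\Pi)$ when the $Y_j$ are \emph{independent} with laws $p_0^j$. In this section and its proofs, expectations of functions of beliefs are taken under $Q$.

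Let $h_t$ be the history after $t$ rounds and $p_t^j=Q(Y_j=\cdot\,|h_t)$. The probability of a history given $y$ is a product of one factor per agent and one for the coin. This gives two standard facts \cite{ah}.
\begin{itemize}
\item Given $h_t=h$, the next messages are independent. That of agent $j$ has law $\bar\sigma_j(m|h)=\sum_ap_t^j(a)\sigma_j(m|a,h)$. The new belief $p^j_{t+1}$ depends only on $h$ and this message $m$, and we denote it by $p^j(h,m)$.
\item The process $p_t$ is a bounded martingale. Its limit satisfies $Q(Y=y|\Pi)=\prod_jp^j_\infty(y_j)$.
\end{itemize}

Put $k(y)=|\Y|P(y)/n$ and define
\begin{align*}
\delta_{j,a}(p)&=\min_{z\in\mathbb R^n}\sum_{y:\,y_j=a}k(y)\,p^{-j}(y_{-j})\!\int\!|x-z|^2\nu^j_y(dx),\\
d_j(p)&=\sum_ap^j(a)\,\delta_{j,a}(p),\\
e_j(p)&=\sum_{y_{-j}}p^{-j}(y_{-j})\min_\mu\sum_{y_j}k(y)\,p^j(y_j)\,\KL(\nu^j_y\|\mu),
\end{align*}
where $\mu$ ranges over distributions on $\mathbb R^n$. When $p_0$ is uniform, the true law of $(Y,\Pi)$ has density $|\Y|P(Y)$ with respect to $Q$. Also $I(X_j;Y_{-j},\Pi)=I(X_j;Y)-I(X_j;Y_j|Y_{-j},\Pi)$. Therefore
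\begin{equation}\label{eq:rep}
D_j=\E\,d_j(p_\infty),\qquad L_j=\tfrac1nI(X_j;Y)-\E\,e_j(p_\infty).
\end{equation}

Let $W=\max_jq_j/(2D_{\min,j})$. For any $p_0\in\mathcal B$ and $w\in[0,W]^N$, the \emph{linear game} has payoffs
\[
U_j=\E\,\varphi_j(p_\infty),\qquad\varphi_j=e_j-w_jd_j,
\]
with beliefs computed from the profile actually played. For a triple $(p_0,w,\sigma)$, let $R_j\ge0$ be the supremum of the gains of agent $j$ from undetectable deviations in this game, and put
\[
R=\sum_jR_j,\qquad\Delta=p_\infty-p_0,\qquad G=\E|\Delta|^2 .
\]
We think of $G$ as the volume of trade. The goal is to bound $G$ by a constant times $R$.

After a history $h$ of positive probability, the conversation is again a linear game, with the current belief as its prior. Denote its volume and regret by $G(h)$ and $R(h)$. For a stopping time $T$, let $G_T=\E|p_\infty-p_T|^2$ be the volume traded after $T$. Then
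\begin{equation}\label{eq:cont}
G_T=\E[G(h_T);T<\infty],\quad\E[R(h_T);T<\infty]\le R.
\end{equation}
The inequality holds because an agent can wait until $T$ and then use a nearly optimal deviation at each of the countably many histories $h_T$.

From now on, $C$ denotes positive constants that depend only on the source and on $W$. In particular, they do not depend on $p_0$, $w$ or $\sigma$.

\begin{lemma}\label{lem:pay}
For a regular source there is $\kappa>0$ such that, for every $j$:
\begin{enumerate}
\item[(a)] The function $e_j$ is continuous, and affine in each $p^i$, $i\ne j$. Each $\delta_{j,a}$ is free of $p^j$, is concave in each $p^i$, and has derivatives of order at most two bounded by $C$.
\item[(b)] If $r$ is a random distribution on $\Y_j$ with mean $p^j$, then
\[
e_j(p)\ge\E\,e_j(r,p^{-j})+\kappa\,\E|r-p^j|^2 .
\]
\item[(c)] For every triple, $\E\,e_j(p_\infty)\le e_j(p_0)-\kappa\,\E|\Delta^j|^2$ and $\E\,d_j(p_\infty)\ge d_j(p_0)-CG$.
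\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:pay}. The lemma says that $\varphi_j$ is strongly concave in the belief about agent $j$ and convex in the belief about each other agent: everyone dislikes telling and likes hearing. It also gives
\begin{equation}\label{eq:gain}
\E\,\varphi_j(p_\infty)-\varphi_j(p_0)\le CG .
\end{equation}

\subsection{Two deviations}

The first deviation is the familiar one, in which the agent ignores its data and imitates its own average behavior.

\begin{lemma}[Resampling]\label{lem:res}
For a regular source, every triple and every $j$,
\[
\kappa\,\E|\Delta^j|^2\le R_j+C\,\E\big[|\Delta^j|\,|\Delta^{-j}|^2\big].
\]
Consequently $G\le C\big(R+\E|\Delta|^3\big)$.
\end{lemma}

The proof is in Appendix~\ref{app:res}. The cubic term is the effect of correlation. Privacy is a second-order cost, while failing an audit is a third-order loss. Small movements of beliefs therefore cannot be enforced by themselves. This does not yet exclude trade, because the volume may be carried by rare paths on which beliefs move far. The second deviation targets those paths.

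\begin{lemma}[Decoy]\label{lem:decoy}
For a regular source, fix a triple, an agent $j$, a function $f:\Y_j\to[0,1]$ and $c\in(0,1]$. Let $x_t=\sum_af(a)p^j_t(a)$, and let $T$ be the first time at which $x_t\ge x_0+c$. Then
\[
\E|x_\infty-x_0|^3\le C\,(R+cG+G_T),
\]
where $C$ does not depend on $f$ or $c$.
\end{lemma}

The proof is in Appendix~\ref{app:decoy}. The idea is simplest when $x_t$ never exceeds $x_0+c$. Then $x_0+c-x_t$ is a nonnegative martingale that starts at $c$. With probability about $c$, the agent discards its data and reweights its messages by this martingale, as in a Doob transform. It risks only a fraction $c$ of the trade. Yet on every transcript where $x_t$ has fallen far, these decoys make up a constant share of the probability, so the transcript loses much of its meaning. When $x_t$ can jump over $x_0+c$, the agent also turns some of the jumps into decoys. This costs at most a constant times $G_T$.

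\subsection{A belief that cannot rise}

By the two lemmas, a profile with $R\ll G$ must carry out a substantial part of its trade after some coordinate of the belief has risen. By \eqref{eq:cont}, it then has a continuation with $R(h)\ll G(h)$ at such a higher belief. Now consider all beliefs near which $R/G$ can be arbitrarily small, and take the lexicographically largest. Its first coordinate cannot rise, so by Lemma~\ref{lem:decoy} it hardly moves. Then the second coordinate cannot rise either, and so on. In the end no coordinate moves far, which contradicts Lemma~\ref{lem:res}. Appendix~\ref{app:main} makes this argument precise.

\section{Approximate Equilibria}\label{sec:approx}

Fix the parameters, quantizers and weights of the quantized Gaussian model. Let
\[
\varepsilon_n=\inf\{\Reg(\sigma)/J(\sigma):J(\sigma)>0\}
\]
be the best constant in \eqref{eq:main} for $n$ samples.

\subsection{A lower bound on the incentive to cheat}

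The compactness argument gives no value for $\varepsilon_n$. For two agents it can be replaced by a potential function.

\begin{theorem}\label{thm:lower}
In the quantized Gaussian model there is a constant $K$, independent of $n$, such that $\varepsilon_n\ge\exp(-e^{Kn})$ for all $n\ge1$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\subsection{A protocol with exponentially small regret}

The constant must depend on the amount of data, because the protocol outlined in the introduction very nearly works. For a single sample, let
\[
v_j(a)=\mathrm{Var}\big(\E[X_j|Y_1,Y_2]\,\big|\,Y_j=a\big)
\]
be the value of the other agent's reading. We assume that $v_j(a)>0$ for all $j$ and $a$. For example, this holds for all quantizers when $\alpha_1=\alpha_2=1$. In that case $\E[X_j|\tilde Y_1,\tilde Y_2]$ has positive coefficients, and the measurements are positively dependent, so $\E[X_j|Y_1,Y_2]$ increases strictly in each reading.

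\begin{theorem}\label{thm:upper}
Consider the quantized Gaussian model with all $v_j(a)>0$, and let $\eta\in(0,1/2)$. There are $q_0,K,\beta>0$ such that the following holds for $q_1,q_2\ge q_0$ and all $n$. Some profile, which uses the public coin, exchanges at least $(1-2\eta)n$ samples truthfully on average and has regret at most $Ke^{-\beta n}$. In particular, $\varepsilon_n=O(e^{-\beta n})$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The agents announce one sample at a time, and the coin ends the conversation with a probability that depends on the two announcements. The score is the pointwise mutual information, as in peer prediction \cite{mrz,csz}, and the random ending is borrowed from rational secret sharing \cite{ht,kn}. The proof shows that the only incentive left to control concerns the very last sample. It is natural to try to remove this defect by spreading that sample over infinitely many rounds. Theorem~\ref{thm:main} shows that no such repair exists.

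\section{Concluding Remarks}\label{sec:end}

Selfish agents who hold a regular finite source cannot exchange any of it in equilibrium by talking in public. This is so however long they talk, however strongly their data are correlated, and however little they care about privacy. Correlation and an open horizon can make the incentive to cheat very small, but they cannot remove it. Exact incentives for data sharing therefore require something more, such as payments, verifiable measurements, private channels to a third party, or a continuing supply of data.

Three questions remain open here. First, we have not settled the model \eqref{eq:gauss} with unquantized measurements. Our constants deteriorate as the quantizers are refined, and the proof uses both compactness and bounded likelihood ratios. Second, Theorems~\ref{thm:lower} and~\ref{thm:upper} leave a gap between a double and a single exponential. Third, with three or more agents we measure leakage to the others together. If leakage is measured separately for each listener, one agent can be harmed by what another discloses, and the convexity used in Lemma~\ref{lem:decoy} may fail.

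\appendices

\section{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

Conditions 1 and 3 hold because the Gaussian vector $(X_j,\tilde Y_1,\tilde Y_2)$ is nondegenerate. Tensor products of linearly independent families are linearly independent, so it suffices to prove condition 2 for $n=1$ and, by symmetry, $j=1$.

Fix an interval $I\neq\mathbb R$ of the second quantizer. A linear relation among the laws $\nu^1_{(a,y_2)}$ gives a function $g$, constant on the intervals of the first quantizer, with
\[
\E[g(\tilde Y_1)\one_I(\tilde Y_2)\,|\,X_1]=0 .
\]
We must show that $g=0$. Let $V=\E[X_1|\tilde Y_1,\tilde Y_2]=\beta_1\tilde Y_1+\beta_2\tilde Y_2$, which is not constant. Then $X_1-V$ is Gaussian and independent of $(\tilde Y_1,\tilde Y_2)$. Gaussian convolution is injective on finite signed measures, so
\[
F(v):=\E[g(\tilde Y_1)\one_I(\tilde Y_2)\,|\,V=v]=0
\]
for almost every $v$.

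Suppose that $\beta_1=0$. Then $\E[g(\tilde Y_1)|\tilde Y_2=z]$ vanishes for almost all $z\in I$. Since $\mathrm{Cov}(\tilde Y_1,\tilde Y_2)=\alpha_1+\alpha_2\neq0$, this function is a Gaussian convolution of $g$, evaluated at a nonzero multiple of $z$. It is analytic, so it vanishes everywhere, and $g=0$.

Suppose that $\beta_1\ne0$. Given $V=v$, the variable $\tilde Y_2$ has a positive density and $\tilde Y_1=(v-\beta_2\tilde Y_2)/\beta_1$. So $F(v)$ integrates $g$ against a positive weight on the interval $I_v=(v-\beta_2I)/\beta_1$, which is a point if $\beta_2=0$. This interval is bounded on at least one side, say the left, and it slides along the whole line as $v$ varies. If $g\ne0$, take the rightmost quantization interval on which $g\ne0$. Whenever the left end of $I_v$ is interior to it, $F(v)\ne0$. This happens on a nonempty open set of $v$, a contradiction. \qed

\section{Proof of Lemma~\ref{lem:pay}}\label{app:pay}

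(a) The function $\delta_{j,a}$ is a minimum of functions that are affine in each $p^i$, so it is concave in each. Minimizing over $z$ gives $\delta_{j,a}=A_2-|A_1|^2/A_0$, where $A_0,A_1,A_2$ are multi-affine in $p^{-j}$ and $A_0\ge\min_yk(y)>0$. This bounds the derivatives. The function $e_j$ is affine in each $p^i$ by definition. Its continuity is shown below.

(b) By affinity we may assume that $p^{-j}$ is a point mass at some $y_{-j}$. Drop $j$ and $y_{-j}$ from the notation, and put
\[
s_p=\sum_ak_ap(a),\quad\tilde p(a)=\frac{k_ap(a)}{s_p},\quad\mu_p=\sum_a\tilde p(a)\nu_a .
\]
For every $\mu$ we have the identity
\[
\sum_ak_ap(a)\KL(\nu_a\|\mu)=e(p)+s_p\KL(\mu_p\|\mu).
\]
In particular, $e(p)/s_p$ is the mutual information across the channel $a\mapsto\nu_a$ with input law $\tilde p$. It is continuous in $p$ because the input alphabet is finite. Apply the identity with $r$ in place of $p$ and with $\mu=\mu_p$, and average over $r$:
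\[
e(p)=\E\,e(r)+\E\big[s_r\KL(\mu_r\|\mu_p)\big].
\]
By linear independence there are bounded functions $g_a$ with $\int g_a\,d\nu_{a'}=\one\{a=a'\}$. By Pinsker's inequality,
\[
|\tilde r(a)-\tilde p(a)|^2=\Big|\int g_a\,d(\mu_r-\mu_p)\Big|^2\le2\|g_a\|_\infty^2\KL(\mu_r\|\mu_p).
\]
The inverse map $p(a)=(\tilde p(a)/k_a)/\sum_b(\tilde p(b)/k_b)$ is Lipschitz, and $s_r\ge\min k$. This proves (b).

(c) By affinity, $\E\,e_j(p_\infty)=\E\,e_j(p^j_\infty,Y_{-j})$, where $Y_{-j}$ stands for the point mass at $Y_{-j}$. Since $p^j_\infty=Q(Y_j=\cdot\,|\Pi,Y_{-j})$, its mean given $Y_{-j}$ is $p^j_0$. The first claim follows from (b) applied conditionally on $Y_{-j}$. The second follows from Taylor's formula for $d_j$ and $\E\Delta=0$. \qed

\section{Proof of Lemma~\ref{lem:res}}\label{app:res}

Let agent $j$ draw its messages from $\bar\sigma_j(\cdot|h)$, ignoring $Y_j$. Under the independent prior, this leaves the law of $\Pi$ and the beliefs about the other agents unchanged. So the deviation is undetectable, and the final belief is $(p^j_0,p^{-j}_\infty)$.

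By affinity, $\E\,e_j(p_0^j,p_\infty^{-j})=e_j(p_0)$. By Lemma~\ref{lem:pay}(c), the privacy term therefore increases by at least $\kappa\E|\Delta^j|^2$. The fidelity term changes by
\[
w_j\,\E\sum_a\Delta^j(a)\,\delta_{j,a}(p_\infty).
\]
Expand $\delta_{j,a}$ around $p_0$. The constant term contributes nothing because $\E\Delta^j=0$. The linear terms contribute nothing because, for $i\ne j$,
\[
\E[p^j_\infty(a)p^i_\infty(b)]=Q(Y_j=a,Y_i=b)=p_0^j(a)p_0^i(b).
\]
The remainder contributes at most $C\,\E[|\Delta^j||\Delta^{-j}|^2]$ in absolute value. This proves the first inequality. Summing over $j$ gives the second. \qed

\section{Proof of Lemma~\ref{lem:decoy}}\label{app:decoy}

Put $M_t=x_0+c-x_t$, and let $M(h,m)$ be its value after agent $j$ sends $m$ at $h$. Then $M_t$ is a martingale, $M_0=c$, and $0<M_t\le2$ for $t<T$. Define the overshoot $O=-M_T\in[0,1]$ on $\{T<\infty\}$, and $O=0$ otherwise. We write $M^\pm$ for the positive and negative parts of $M$. The quantities $p_t$, $x_t$, $M_t$ and $T$ always denote the functions of the history defined by $\sigma$.

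\emph{Step 1: the deviation.} Agent $j$ is privately either \emph{sincere} or a \emph{decoy}, and a decoy remains one forever. It starts as a decoy with probability $c/(1+c)$, independently of $Y_j$.

At a history $h$ where $T$ has not yet occurred, a sincere agent draws $m$ from $\sigma_j(\cdot|Y_j,h)$. With probability $M^-(h,m)$ it withholds $m$ and becomes a decoy in the same round. Otherwise it sends $m$. After $T$, a sincere agent follows $\sigma_j$.

A decoy at $h=h_t$ sends $m$ with probability $\bar\sigma_j(m|h)M^+(h,m)/Z(h)$, where
\begin{align*}
Z(h)&=\sum_m\bar\sigma_j(m|h)M^+(h,m)\\
&=M_t+\sum_m\bar\sigma_j(m|h)M^-(h,m)>0 .
\end{align*}
A decoy never triggers $T$. Let $Q'$ and $\E'$ refer to this deviation. We claim that, for every history $h$ of length $t$,
\begin{align*}
(1+c)\,Q'(h,\text{sincere})&=Q(h)\,(1-O\one\{T\le t\}),\\
(1+c)\,Q'(h,\text{decoy})&=Q(h)\,M_t\one\{T>t\}.
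\end{align*}
The first formula is immediate from the construction. The second holds at $t=0$. Suppose that it holds at $h$, with $T>t$. Then the old decoys and those created in round $t+1$ have total mass $Q(h)Z(h)/(1+c)$. They send $m$ with mass $Q(h)\bar\sigma_j(m|h)M^+(h,m)/(1+c)$. The other messages have their usual laws, independently of the status of agent $j$. This gives the formula at $t+1$.

In particular, the deviation is undetectable. Let $t\to\infty$, and call the agent a decoy if it ever becomes one. With respect to the $Q$-law of $\Pi$, the sincere and decoy outcomes have densities
\begin{equation}\label{eq:dens}
\frac{1-O}{1+c}\qquad\text{and}\qquad\frac{M_\infty\one\{T=\infty\}}{1+c}.
\end{equation}

\emph{Step 2: the cost.} The agent's \emph{record} states whether it became a decoy, in which round, and which message it withheld. Let $r$ be the $Q'$-law of $Y_j$ given $\Pi$ and the record. Only sincere draws depend on $Y_j$. Hence
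\begin{itemize}
\item $r=p^j_\infty$ if the agent stays sincere;
\item $r=p_0^j$ if it starts as a decoy;
\item $r=p^j(h,m)$ if it withholds $m$ at $h$.
\end{itemize}
The public belief about $Y_j$ under the deviation is $\bar r=\E'[r|\Pi]$. The beliefs about the other agents are still $p^{-j}_\infty$.

Once the agent is a decoy, $r$ is fixed. The beliefs about the other agents continue to be martingales, and their increments in each round are conditionally independent. Since $\varphi_j$ is continuous and convex in each of these beliefs, $\varphi_j(r,p_t^{-j})$ is from then on a bounded submartingale. Apply this from time $0$ for initial decoys, and from the end of the round of withholding for the others. In that round the other agents' messages have the same law as under $Q$. We obtain
\begin{align*}
(1+c)\,\E'\varphi_j(r,p^{-j}_\infty)\ge{}&c\,\varphi_j(p_0)+\E[O\varphi_j(p_T)]\\
&+\E[(1-O)\varphi_j(p_\infty)].
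\end{align*}
Subtract $(1+c)U_j$, and apply \eqref{eq:gain} at time $0$ and at time $T$. Since $0\le O\le1$,
\begin{equation}\label{eq:cost}
\E'\varphi_j(r,p^{-j}_\infty)\ge U_j-C(cG+G_T).
\end{equation}

\emph{Step 3: the gain from hiding the record.} The payoff of the deviation is $U_j'=\E'\varphi_j(\bar r,p_\infty^{-j})$. The function $d_j$ is affine in $p^j$. So Lemma~\ref{lem:pay}(b), applied conditionally on $\Pi$, gives
\begin{equation}\label{eq:hide}
U_j'\ge\E'\varphi_j(r,p^{-j}_\infty)+\frac{\kappa}{|\Y_j|}\,\E'\,\mathrm{Var}'(\ell\,|\,\Pi),
\end{equation}
where $\ell=\sum_af(a)r(a)$.

Consider a transcript with $T=\infty$. By \eqref{eq:dens}, the agent is sincere with conditional probability $1/(1+M_\infty)\ge1/3$, and in that case $\ell=x_\infty$. A variance is half the mean squared difference of two independent copies. Hence
\[
\mathrm{Var}'(\ell|\Pi)\ge\tfrac13\,\E'[(\ell-x_\infty)^2;\text{decoy}\,|\,\Pi].
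\]
For a decoy we have $T=\infty$ and $x_\infty\le x_0+c$, and either $\ell=x_0$ or $\ell\ge x_0+c$. In both cases
\[
(\ell-x_\infty)^2\ge(x_0-x_\infty)_+^2+(\ell-x_0-c)_+^2 .
\]
We average the first term using \eqref{eq:dens}. The second term is the squared overshoot of the withheld message, and that message is withheld with probability equal to its overshoot. Therefore
\begin{align*}
\E'\,\mathrm{Var}'(\ell|\Pi)&\ge\frac{\E[M_\infty(x_0-x_\infty)_+^2;T=\infty]+\E[O^3]}{3(1+c)}\\
&\ge\tfrac16\,\E\big(|x_T-x_0|-c\big)_+^3 .
\end{align*}
For the last step, note that $O=|x_T-x_0|-c$ on $\{T<\infty\}$. On $\{T=\infty\}$ we have $M_\infty\ge(x_0-x_\infty)_+\ge(|x_\infty-x_0|-c)_+$.

\emph{Step 4: conclusion.} Since $U'_j-U_j\le R$, \eqref{eq:cost} and \eqref{eq:hide} give
\[
\E\big(|x_T-x_0|-c\big)_+^3\le C(R+cG+G_T).
\]
For $s\ge0$ we have $s^3\le2cs^2+8(s-c)_+^3$. Also $\E(x_T-x_0)^2\le|\Y_j|G$. So the same bound, with a larger $C$, holds for $\E|x_T-x_0|^3$. Finally,
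\[
\E|x_\infty-x_T|^3\le\E(x_\infty-x_T)^2\le|\Y_j|G_T,
\]
and the lemma follows from $|a+b|^3\le4|a|^3+4|b|^3$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first show that there is a constant $C_*$ such that
\begin{equation}\label{eq:GR}
G\le C_*R\quad\text{for every triple }(p_0,w,\sigma).
\end{equation}

Call $p\in\mathcal B$ \emph{critical} if there is a sequence of triples whose priors tend to $p$, with $G>0$ and $R/G\to0$. The critical set is closed, by a diagonal argument. If \eqref{eq:GR} fails, it is nonempty, because $\mathcal B$ is compact. List the coordinates $p^j(a)$ of $\mathcal B$ in any order as $x^1,\dots,x^d$. Let $p^*$ be the lexicographically largest critical point, and fix a sequence of triples witnessing that it is critical. All asymptotics below are along this sequence.

We prove by induction on $i$ that
\begin{equation}\label{eq:ind}
\E|x^i_\infty-x^i_0|^3=o(G).
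\end{equation}
Assume this for all $l<i$, and fix $c\in(0,1]$. There are $\eta,K>0$ such that $G\le KR$ for every triple whose prior $p$ satisfies
\begin{equation}\label{eq:box}
\begin{aligned}
&|x^l(p)-x^l(p^*)|\le\eta\quad\text{for all }l<i,\\
&x^i(p)\ge x^i(p^*)+c/2 .
\end{aligned}
\end{equation}
Indeed, otherwise take counterexamples with $\eta\to0$ and $K\to\infty$. A limit point of their priors would be critical and lexicographically larger than $p^*$.

Let $T$ be the first time at which $x_t^i\ge x_0^i+c$. Far enough along the sequence, each coordinate of $p_0$ is within $\min(\eta,c)/2$ of that of $p^*$. Then, on $\{T<\infty\}$, the belief $p_T$ satisfies \eqref{eq:box} unless $|x_T^l-x_0^l|>\eta/2$ for some $l<i$. By the inequalities of Markov and Jensen, this exception has probability at most
\[
(2/\eta)^3\sum_{l<i}\E|x^l_\infty-x^l_0|^3=o(G).
\]
We always have $G(h)\le2N$. So \eqref{eq:cont} gives
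\[
G_T\le KR+o(G)=o(G).
\]
Lemma~\ref{lem:decoy}, with $f$ the indicator that defines $x^i$, now yields
\[
\limsup\ \E|x^i_\infty-x_0^i|^3/G\le Cc .
\]
Since $c$ is arbitrary and $C$ does not depend on it, \eqref{eq:ind} follows.

Summing \eqref{eq:ind} over $i$ gives $\E|\Delta|^3=o(G)$. Lemma~\ref{lem:res} then gives $G=o(G)$, which is impossible. This proves \eqref{eq:GR}.

Now let $\sigma$ be a profile of the original game. Take $p_0$ uniform and $w_j=q_j/(2D_j(\sigma))\le W$. Undetectability means the same in both games, since $P$ has full support. If a deviation changes $(L_j,D_j)$ to $(L_j',D_j')$, then $\log z\ge1-1/z$ and \eqref{eq:rep} give
\[
u_j'-u_j\ge(L_j-L_j')+w_j(D_j-D_j')=U_j'-U_j .
\]
Hence $R\le N\,\Reg(\sigma)$, even if the regret counts only undetectable deviations.

By Lemma~\ref{lem:pay}(c), $\overline D_j-D_j\le CG$. The resampling deviation has $L_j'=L_{\min,j}$ and $D_j'\le\overline D_j$, so
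\[
L_j-L_{\min,j}\le R_j+W(\overline D_j-D_j).
\]
Thus $J\le C(G+R)\le CN(C_*+1)\Reg(\sigma)$, which is \eqref{eq:main}.

If the regret is zero, then $G=0$, so $\Pi$ is independent of $Y$ under $Q$. The conditional law of $\Pi$ given $Y$ does not depend on the prior, and $\Pi$ depends on the states only through $Y$. So $\Pi$ is independent of the states and measurements under the true law as well. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\Lambda\ge2$ bound $n$, $|\Y|$, $W$, all $1/P(y)$, all $\E[|X_j|^2|Y=y]$, and the norms $\|g_a\|_\infty$ from Appendix~\ref{app:pay}. For $n$ samples the $g_a$ can be taken to be tensor products of those for one sample. So we can take $\Lambda=e^{O(n)}$.

For $N=2$, the constants $1/\kappa$ and $C$ in Appendices~\ref{app:pay}--\ref{app:main} arise from these quantities through a fixed number of sums, products and divisions by $\min k\ge\Lambda^{-2}$. They are therefore $\Lambda^{O(1)}$. It remains to prove \eqref{eq:GR} with $C_*=\exp(\Lambda^{O(1)})$.

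Lemma~\ref{lem:res} for agent 2 gives $\E|\Delta^2|^2\le C(R+\E|\Delta^1|^2)$. For agent 1, use the bound
\[
|\Delta^1||\Delta^2|^2\le\eta|\Delta^2|^2+2\eta^{-2}|\Delta^1|^3
\]
with $\eta=\Lambda^{-O(1)}$ small enough to absorb the first term. This gives
\begin{equation}\label{eq:one}
G\le A\Big(R+\sum_a\E|\Delta^1(a)|^3\Big)
\end{equation}
for some $A=\Lambda^{O(1)}$. We take $A$ at least as large as $|\Y_1|$ and the constant in Lemma~\ref{lem:decoy}.

Put $c=1/(4A^3)$ and $\gamma=c^6/(1024A^4)$. Let $\tau$ be the first time at which $|p^1_t|^2\ge|p_0^1|^2+\gamma$. With $\xi_t=\langle p_0^1,p_t^1-p_0^1\rangle$, we have
\begin{equation}\label{eq:pot}
|p_t^1|^2-|p_0^1|^2=2\xi_t+|p_t^1-p_0^1|^2 .
\end{equation}
Apply Lemma~\ref{lem:decoy} with $f=p_0^1$ and threshold $\gamma/2$. By \eqref{eq:pot}, its stopping time is at least $\tau$, and the volume after a later stopping time is smaller. Hence
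\[
\E|\xi_\infty|^3\le A(R+\gamma G+G_\tau).
\]
Next let $T$ be the first time at which $p^1_t(a)\ge p^1_0(a)+c$. On $\{T<\tau\}$, \eqref{eq:pot} gives $2\xi_T<\gamma-c^2\le-c^2/2$. This event thus has probability at most $64c^{-6}\E|\xi_\infty|^3$. Since $G(h)\le4$,
\[
G_T\le G_\tau+256\,c^{-6}\,\E|\xi_\infty|^3 .
\]
Insert these bounds into Lemma~\ref{lem:decoy} for each $a$, and then into \eqref{eq:one}. The coefficient of $G$ on the right is at most $A^3c+256A^4c^{-6}\gamma=1/2$. Therefore
\[
G\le B(R+G_\tau),\qquad B=\Lambda^{O(1)} .
\]

We claim that $G\le(B+\dots+B^l)R$ whenever $|p_0^1|^2>1-l\gamma$. For $l=1$ we have $\tau=\infty$, so $G_\tau=0$. For larger $l$, the claim for $l-1$ applies at every history $h_\tau$, and \eqref{eq:cont} completes the induction. Taking $l=\lceil1/\gamma\rceil$ covers all priors and gives $C_*=\exp(\Lambda^{O(1)})$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

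\emph{The protocol.} Here $P$ and $\nu$ refer to one sample. Let
\[
S(y)=\log\frac{P(y_1,y_2)}{P(y_1)P(y_2)},\qquad s=\frac{1+\max S-S}{1+\max S-\min S}.
\]
Then $s_{\min}\le s\le1$ for some $s_{\min}>0$. Put $n_1=\lceil(1-\eta)n\rceil$, $\ell_t=\max(1,n_1-t)$ and $\theta_t=\eta/\ell_t$.

At stage $t$, both agents announce their $t$th readings simultaneously. An invalid announcement is read as a fixed symbol. If the announcements are $\hat Y_t$, the coin ends the conversation with probability $\theta_ts(\hat Y_t)$. It always ends after stage $n$, and the agents are then silent. Let $\tau$ be the number of stages played.

Fix the readings and any strategy of agent 1, and let $N_t$ be the expected number of stages from $t$ on, given that stage $t$ is reached. We claim that
\begin{equation}\label{eq:len}
N_{t+1}\ge\ell_t/(1+\eta),\qquad0\le t<n .
\end{equation}
This holds for $t=n-1$, since $N_n=\ell_{n-1}=1$. By backward induction,
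\[
N_{t+1}\ge1+\Big(1-\frac{\eta}{\ell_{t+1}}\Big)\frac{\ell_{t+1}}{1+\eta}=\frac{\ell_{t+1}+1}{1+\eta}\ge\frac{\ell_t}{1+\eta}.
\]
In particular, $\E\tau\ge n_1/(1+\eta)\ge(1-2\eta)n$.

\emph{Bounding a deviation.} By symmetry, consider any deviation of agent 1. By the mean value theorem, its gain equals $(L_1-L_1')+w(D_1-D_1')$ for some $w\ge q_1/(2\overline D_1)$. The samples are independent, so
\begin{equation}\label{eq:fid}
n(\overline D_1-D_1')=\E\sum_{t\le\tau}v_1(Y_{1,t}).
\end{equation}

Let $\nu_b$ be the law of $X_1$ given $Y_2=b$, and define
\[
\lambda(a,a')=\E\Big[\log\frac{d\nu^1_{(a',Y_2)}}{d\nu_{Y_2}}(X_1)\,\Big|\,Y_1=a\Big].
\]
These numbers are finite, because $\log\Pr(Y=y|X_1=x)\ge-O(1+x^2)$. Let $\bar\lambda=\max|\lambda|$.

Given all the readings of agent 2, the $X_{1,t}$ are independent. So the additional leakage is at least the sum of the additional leakages of the samples. For sample $t$, bound this from below by letting agent 2 use the posterior $\nu^1_{(\hat Y_{1,t},Y_{2,t})}$ if $t\le\tau$, and $\nu_{Y_{2,t}}$ otherwise. Given the readings of agent 1, the pair $(X_{1,t},Y_{2,t})$ is independent of $\hat Y_{1,t}\one\{t\le\tau\}$ and of $\{t\le\tau\}$. Hence
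\begin{equation}\label{eq:leak}
n(L_1'-L_{\min,1})\ge\E\sum_{t\le\tau}\lambda(Y_{1,t},\hat Y_{1,t}),
\end{equation}
with equality under truthful play.

\emph{The control problem.} By \eqref{eq:fid} and \eqref{eq:leak}, it suffices to fix the readings of agent 1 and study the following problem. Announcing $a'$ at stage $t$, when the reading is $a$, yields the reward $wv_1(a)-\lambda(a,a')$. It ends the conversation with probability $\theta_t\bar s(a,a')$, where $\bar s(a,a')=\E[s(a',Y_2)|Y_1=a]$. We have
\[
\bar s(a,a')-\bar s(a,a)=\frac{\KL\big(P(\cdot|a)\,\|\,P(\cdot|a')\big)}{1+\max S-\min S}.
\]
For $a'\ne a$ this is at least some $\gamma>0$. Indeed, the measurements are positively correlated, so the probability of the top interval of agent 2 increases strictly with $a$.

Let $V_t$ and $V_t^*\ge V_t$ be the truthful and the optimal values from stage $t$ on. Each truthful reward is at least
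\[
g=q_1\min_av_1(a)/(2\overline D_1)-\bar\lambda .
\]
Choose $q_0$ so that $\eta\gamma g/(1+\eta)\ge2\bar\lambda$, and likewise for agent 2. A lie at a stage $t<n$ adds at most $2\bar\lambda$ to the current reward. By \eqref{eq:len}, it costs at least $\theta_t\gamma V^*_{t+1}\ge\eta\gamma g/(1+\eta)$. So truth is optimal at that stage, and
\[
V_t^*-V_t\le(1-\theta_ts_{\min})(V^*_{t+1}-V_{t+1}).
\]
At the last stage, $V_n^*-V_n\le2\bar\lambda$. Moreover, $\theta_t=\eta$ for the $\lfloor\eta n\rfloor$ stages $n_1\le t<n$. The gain of the deviation is therefore at most
\[
(2\bar\lambda/n)(1-\eta s_{\min})^{\lfloor\eta n\rfloor}.
\]
Finally, \eqref{eq:fid} gives $J\ge(1-2\eta)\min_av_1(a)>0$ for the truthful profile, which proves the bound on $\varepsilon_n$. \qed

\begin{thebibliography}{99}

\bibitem{sktp} L.~Sankar, S.~Kar, R.~Tandon, and H.~V. Poor, ``Competitive privacy in the smart grid: An information-theoretic approach,'' in \emph{Proc. IEEE SmartGridComm}, 2011, arXiv:1108.2237.

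\bibitem{bsp} E.~V. Belmega, L.~Sankar, and H.~V. Poor, ``Enabling data exchange in interactive state estimation under privacy constraints,'' arXiv:1411.2498, 2014.

\bibitem{rsv} D.~Rosenberg, E.~Solan, and N.~Vieille, ``Strategic information exchange,'' \emph{Games Econ. Behav.}, vol.~82, 2013, arXiv:1007.4427.

\bibitem{dg} W.~Dziuda and R.~Gradwohl, ``Achieving cooperation under privacy concerns,'' \emph{Amer. Econ. J.: Microecon.}, vol.~7, no.~3, 2015.

\bibitem{bp} A.~Blume and I.-U. Park, ``Quid pro quo: Friendly information exchange between rivals,'' \emph{Theor. Econ.}, vol.~17, pp.~1183--1223, 2022.

\bibitem{cm} J.~Cr\'emer and R.~P. McLean, ``Full extraction of the surplus in Bayesian and dominant strategy auctions,'' \emph{Econometrica}, vol.~56, no.~6, 1988.

\bibitem{mrz} N.~Miller, P.~Resnick, and R.~Zeckhauser, ``Eliciting informative feedback: The peer-prediction method,'' \emph{Manage. Sci.}, vol.~51, no.~9, 2005.

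\bibitem{ht} J.~Halpern and V.~Teague, ``Rational secret sharing and multiparty computation,'' in \emph{Proc. ACM STOC}, 2004.

\bibitem{gp} M.~Goltsman and G.~Pavlov, ``Communication in Cournot oligopoly,'' \emph{J. Econ. Theory}, vol.~153, pp.~152--176, 2014.

\bibitem{kuw} K.~Kuwahara, ``When communication design substitutes for information design,'' arXiv:2612.44555, 2026.

\bibitem{kn} G.~Kol and M.~Naor, ``Games for exchanging information,'' in \emph{Proc. ACM STOC}, 2008.

\bibitem{ah} R.~J. Aumann and S.~Hart, ``Long cheap talk,'' \emph{Econometrica}, vol.~71, no.~6, pp.~1619--1660, 2003.

\bibitem{amitai} M.~Amitai, ``Cheap-talk with incomplete information on both sides,'' Center for the Study of Rationality, Hebrew Univ. of Jerusalem, Discussion Paper 90, 1996.

\bibitem{csz} Y.~Chen, Y.~Shen, and S.~Zheng, ``Truthful data acquisition via peer prediction,'' in \emph{Proc. NeurIPS}, 2020, arXiv:2006.03992.

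\end{thebibliography}

\end{document}
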